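# Learning with an Upper Bound on Program Size: Slowly Growing Anomaly Bounds Cost a Factor of Exactly 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma showed that one machine identifies every recursive function with at most $c$ anomalies, if it is given an upper bound on the size of a program having at most $c$ anomalies. We determine how far this extends when the constant $c$ is replaced by an unbounded allowance. The machine is told a bound on the size of a program that errs on at most $g(n)$ of the first $n$ arguments, for every $n$. Here $g$ is recursive, nondecreasing and unbounded.

It is shown that every recursive function can then be identified with $(5/2+o(1))g(n)$ anomalies, whatever the size bound. If $g$ eventually grows by unit steps whose spacing tends to infinity, as $\lfloor\sqrt n\rfloor$ does, then no factor below $5/2$ is attainable, even for $\{0,1\}$-valued functions. For the same $g$, the optimal factor is $3/2$ when the bound refers to a total program. These constants are also the exact price of replacing a vacillating learner by a converging one.

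## 1 Introduction

Suppose a scientist knows that a phenomenon has a short theory which is nearly right. The theory may fail on infinitely many experiments, but its failures are rare. Only finitely many theories are that short, and the scientist may perform as many experiments as desired. How accurate a theory can the scientist eventually settle on?

We answer this question in the recursion theoretic setting, where phenomena are recursive functions and theories are programs. Section 1.1 recalls the answer for finitely many failures. Section 1.2 describes our results informally, and Section 1.3 discusses related work.

### 1.1 Finitely Many Anomalies

Freivalds and Wiehagen [FW79] considered machines that receive an upper bound on a program for $f$ along with the graph of $f$. Jain and Sharma [JS93] let the bound refer to a faulty program. A machine $\mathbf{Bex}^{a,c}$-identifies $f$ if, from any upper bound on a program computing $f$ with at most $c$ anomalies, it converges to a program computing $f$ with at most $a$ anomalies. An anomaly is a wrong or undefined value. For the class $\mathcal R$ of all recursive functions they proved [JS93, Propositions 5 and 6]

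$$\mathcal R\in\mathbf{Bex}^{c,c}\ \text{ for every } c\in N,\qquad \mathcal R\notin\mathbf{Bex}^{*,*}.\tag{1}$$

Here $*$ stands for an unspecified finite number. Thus a known constant allowance is preserved without loss.

The positive half of (1) is proved by discarding the programs that give too many wrong values, repairing the others, and running the repaired programs in parallel. Infinitely many wrong values cannot be repaired. Without repairs the anomalies of the different programs add up, and the guarantee deteriorates as the size bound grows.

### 1.2 Unboundedly Many Anomalies

Let the bound refer to a program with at most $g(n)$ anomalies below $n$, for every $n$. A condition on every $n$ is the appropriate analog of a known constant. An asymptotic condition would admit all finite variants, as $*$ does.

Call $\lambda$ *attainable* if one machine, from any such bound for any $f\in\mathcal R$, converges to a program with at most $(\lambda+o(1))g(n)$ anomalies below $n$. Let $g$ be recursive, nondecreasing and unbounded, and let it eventually grow by unit steps whose spacing tends to infinity. We prove:

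$$\lambda\text{ is attainable}\iff\lambda\ge 5/2.\tag{2}$$

If the bound is promised to refer to a total program, then

$$\lambda\text{ is attainable}\iff\lambda\ge 3/2.\tag{3}$$

Both are cases of one theorem. If at most $\nu g(n)$ of the anomalies may be undefined values, where $\nu\in[0,1]$ is rational, then the threshold is $3/2+\nu$. The positive direction needs no assumption on the steps of $g$.

Hence the loss need not depend on the size bound. On the other hand, the factor $1$ in (1) jumps to $5/2$ for allowances that grow arbitrarily slowly among the unbounded recursive ones.

The constant has three sources. A program that the learner has not refuted may give $g(n)$ wrong values. It may also have $\nu g(n)$ computations that never halt. Finally, the inferred program must from time to time stop following one program and follow another, and these changes cost a further $g(n)/2$.

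The main difficulty in the lower bound is that the inferred program may leave values undefined while it changes over, and supply them after seeing what the other programs do. Lemma 3 shows that this gains nothing.

### 1.3 Related Research

Identification in the limit is due to Gold [Gol67], and finitely many anomalies were studied in [BB75, CS83]. The method of discarding refuted programs and amalgamating the rest comes from [BP73, FW79, CS83], and the first step of our learner uses it. Lemma 2 adapts the self-referential diagonalizations of [CS83, JS93] and the locking idea of [BB75]. Later work of Hoyrup and Rojas [HR17] and Brattka [Bra23] examines the information in a bound on the size of an exact program.

Royer [Roy86] and Smith and Velauthapillai [SV86] studied final programs with infinitely many anomalies of bounded density. Fulk and Jain [FJ94] studied approximation by sequences of conjectures that need not converge. With finitely many anomalies, vacillation among finitely many programs can be removed at no cost in accuracy [BP73, CS83]. Section 4 gives the cost for the unbounded allowances above. A question of similar form in statistics, the best factor for selecting among finitely many densities, was settled by Bousquet, Kane and Moran [BKM19]. We know of no earlier determination of the factor in (2) or (3).

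## 2 Preliminaries

### 2.1 Notation

We write $N$ for the natural numbers and $\|A\|$ for the cardinality of $A$. Intervals of arguments and of indices consist of integers. $\mathcal R_{0,1}$ is the class of $\{0,1\}$-valued recursive functions. Strings are functions on initial segments of $N$, and $f[n]$ is the string $f(0)\cdots f(n-1)$.

Let $\varphi$ be any acceptable programming system, with Blum complexity measure $\Phi$. The restriction of $\varphi_i$ to $\{y<s\mid\Phi_i(y)\le s\}$ is denoted $\varphi_{i,s}$. We use the $s$-$m$-$n$ theorem and the recursion theorem for finitely many programs simultaneously [Rog67, Smu61].

For a partial function $\eta$, put

$$\begin{aligned}
\mathrm{wrong}(\eta,f,n)&=\|\{y<n\mid \eta(y)\text{ is defined and }\eta(y)\ne f(y)\}\|,\\
\mathrm{undef}(\eta,n)&=\|\{y<n\mid \eta(y)\text{ is undefined}\}\|,\\
\mathrm{err}(\eta,f,n)&=\mathrm{wrong}(\eta,f,n)+\mathrm{undef}(\eta,n).
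\end{aligned}$$

The points counted by err are the *anomalies* of $\eta$ relative to $f$. Two partial functions *conflict* at $y$ if both are defined at $y$ and their values differ.

### 2.2 Learning Machines

A machine $\mathbf M$ with additional information is a total recursive map from pairs $(x,f[n])$ to programs. We say that $\mathbf M(x,f)$ *converges to* $j$ if $\mathbf M(x,f[n])=j$ for all but finitely many $n$. Machines without additional information omit the argument $x$.

## 3 Approximate Identification with Additional Information

### 3.1 Definitions

**Definition 1** A *tolerance* is a recursive, nondecreasing, unbounded function $g:N\to N$. It is *$h$-slow* if $g(n+h)\le g(n)+1$ for all but finitely many $n$. It is *slow* if it is $h$-slow for every $h$.

For example, $\lfloor\log_2(n+1)\rfloor$, $\lfloor\sqrt n\rfloor$ and $\lfloor n^{0.99}\rfloor$ are slow. For rational $\delta$ with $0<\delta\le1/h$, the tolerance $\lfloor\delta n\rfloor$ is $h$-slow.

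From now on $g$ is a tolerance, $\nu$ is a rational with $0\le\nu\le1$, and $\lambda\ge0$ is real.

**Definition 2**

(i) $\eta$ is a *$(g,\nu)$-variant* of $f$ if $\mathrm{err}(\eta,f,n)\le g(n)$ and $\mathrm{undef}(\eta,n)\le\nu g(n)$ for all $n$.

(ii) $\mathrm{minprog}^{g,\nu}(f)$ is the least $i$ such that $\varphi_i$ is a $(g,\nu)$-variant of $f$.

(iii) $\eta$ is *$\lambda$-accurate* for $f$ if $\limsup_n \mathrm{err}(\eta,f,n)/g(n)\le\lambda$.

For $\nu=1$ the second condition in (i) is redundant. For $\nu=0$ it says that $\eta$ is total.

**Definition 3**

(i) $\mathbf M$ $\mathbf{ApBex}^{\lambda}_{g,\nu}$-*identifies* $f$ if, for every $x\ge\mathrm{minprog}^{g,\nu}(f)$, $\mathbf M(x,f)$ converges to some $j$ such that $\varphi_j$ is $\lambda$-accurate for $f$.

(ii) $\mathbf{ApBex}^{\lambda}_{g,\nu}$ consists of the classes $\mathcal S\subseteq\mathcal R$ all of whose members are so identified by a single machine.

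The final program may be partial, may have any size, and may depend on $x$.

### 3.2 Results

**Theorem 1** *For every tolerance $g$ and every $\nu$, $\mathcal R\in\mathbf{ApBex}^{3/2+\nu}_{g,\nu}$. The final programs can be made total.*

The proof depends on choosing well where to pass from one approximation to another. The *splice of $\eta$ and $\xi$ at $m$* is the following total function. Below $m$ it takes the value of $\eta$ if that is defined, and otherwise the value of $\xi$. From $m$ on it takes the value of $\xi$ if that is defined, and otherwise the value of $\eta$. Where both are undefined it is $0$.

**Lemma 1** *Suppose that $\mathrm{wrong}(\eta,f,y)\le g(y)$ and $\mathrm{wrong}(\xi,f,y)\le g(y)$ for all $y$. Let $d(y)$ be the number of conflicts of $\eta$ and $\xi$ below $y$. Let $m\le n$, $g(m)>0$ and $\varepsilon\ge0$. Suppose that $\mathrm{undef}(\eta,n)$ and $\mathrm{undef}(\xi,n)$ are at most $\nu g(n)$, and that*

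$$\frac{d(n)}{g(n)}\le\frac{d(m)}{g(m)}+\varepsilon .$$

*Then the splice $\psi$ of $\eta$ and $\xi$ at $m$ satisfies $\mathrm{err}(\psi,f,n)\le(3/2+\nu+\varepsilon)g(n)$.*

**Proof of Lemma 1:** Put $E=\mathrm{err}(\psi,f,n)-(1+\nu)g(n)$. Each of $\eta$ and $\xi$ has at most $(1+\nu)g(n)$ anomalies below $n$.

A point where $\eta$ is right and $\psi$ is wrong is a conflict at or above $m$. Hence

$$E\le d(n)-d(m).$$

A point where $\xi$ is right and $\psi$ is wrong lies below $m$, and $\eta$ gives a wrong value there. There are at most $g(m)$ such points. Conversely, $\eta$ is right on at least $d(m)-g(m)$ of the conflicts below $m$, and at these points $\psi$ is right and $\xi$ is wrong. Hence

$$E\le 2g(m)-d(m).$$

Average the two bounds with weights $t=g(m)/g(n)$ and $1-t$. This gives

$$E\le\bigl(t\,d(n)-d(m)\bigr)+2t(1-t)g(n)\le\varepsilon g(n)+g(n)/2.\qquad\square$$

**Proof of Theorem 1:** Let $x\ge\mathrm{minprog}^{g,\nu}(f)$. On input $(x,f[s])$ the machine computes

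$$P_s=\{i\le x\mid(\forall n\le s)[\mathrm{wrong}(\varphi_{i,s},f,n)\le g(n)]\}$$

and outputs $A(P_s)$, where the recursive function $A$ is described below. The sets $P_s$ converge to

$$P=\{i\le x\mid(\forall n)[\mathrm{wrong}(\varphi_i,f,n)\le g(n)]\},$$

so the machine converges to $A(P)$.

A *draft of length $L$* is a finite function $\tau$ with domain contained in $[0,L)$, such that $\tau\subseteq\varphi_i$ for some $i\in P$ and $\mathrm{undef}(\tau,n)\le\nu g(n)$ for all $n\le L$. Since $P$ contains a program for a $(g,\nu)$-variant of $f$, drafts of every length exist. They can be found effectively from $P$.

For $k\ge1$ let $\mathrm{next}_k(m)$ be the least $n>m$ with $g(n)\ge k(m+1)$. This is nondecreasing in $m$. Let $L_0=0$, and obtain $L_k$ by applying $\mathrm{next}_k$ to $L_{k-1}$ a total of $2k+1$ times. Let $\tau_k$ be the first draft of length $L_k$ that is found. Let $d_k(n)$ count the conflicts of $\tau_k$ and $\tau_{k+1}$ below $n$. One of the two drafts is wrong at each conflict, so $d_k(n)\le2g(n)$.

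Choose $m_k$ as follows. Start with $m=\mathrm{next}_k(L_{k-1})$. As long as some $n\in[m,\mathrm{next}_k(m)]$ satisfies

$$d_k(n)/g(n)>d_k(m)/g(m)+1/k,$$

replace $m$ by the least such $n$. The ratio lies between $0$ and $2$, so there are at most $2k-1$ replacements. The final value $m_k$ therefore satisfies

$$L_{k-1}<m_k<\mathrm{next}_k(m_k)\le L_k,\qquad L_{k-1}\le g(m_k)/k.$$

Program $A(P)$ computes the total function $\psi$ which, on $[L_{k-1},L_k)$, equals the splice of $\tau_k$ and $\tau_{k+1}$ at $m_k$. Let $m_k\le n\le m_{k+1}$.

*Case 1:* $n\le\mathrm{next}_k(m_k)$. Lemma 1 applies with $\varepsilon=1/k$. Below $n$, the function $\psi$ differs from that splice on at most $L_{k-1}\le g(n)/k$ points.

*Case 2:* $n>\mathrm{next}_k(m_k)$. On $[m_k,m_{k+1})$, $\psi$ agrees with $\tau_{k+1}$ wherever the latter is defined. So

$$\mathrm{err}(\psi,f,n)\le m_k+(1+\nu)g(n)\le(1+\nu+1/k)g(n).$$

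The two cases, applied to $k$ and to all larger indices, yield

$$\mathrm{err}(\psi,f,n)\le(3/2+\nu+2/k)\,g(n)\quad\text{for all }n\ge m_k.\tag{4}$$

This proves the theorem. $\square$

The next theorem shows that the constant cannot be lowered.

**Theorem 2** *Let $\lambda<3/2+\nu$. There is an $h$ such that the following holds for every $h$-slow tolerance $g$ and every machine $\mathbf M$. There are $x$ and $f\in\mathcal R_{0,1}$, with $f$ extending $1^x0$ and $x\ge\mathrm{minprog}^{g,\nu}(f)$, such that $\mathbf M(x,f)$ does not converge to a program that is $\lambda$-accurate for $f$.*

Theorems 1 and 2 give Results (2) and (3).

**Corollary 1** *For every slow tolerance $g$,*

$$\mathcal R\in\mathbf{ApBex}^{\lambda}_{g,\nu}\iff\mathcal R_{0,1}\in\mathbf{ApBex}^{\lambda}_{g,\nu}\iff\lambda\ge3/2+\nu .$$

**Corollary 2** *For $g(n)=\lfloor\delta n\rfloor$ with rational $\delta>0$, the infimum of the $\lambda$ with $\mathcal R\in\mathbf{ApBex}^{\lambda}_{g,\nu}$ tends to $3/2+\nu$ as $\delta\to0$.*

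*Remark:* For $\lambda>3/2+\nu$ one can obtain at most $\lambda g(n)$ anomalies below *every* $n$. Fix $k$ with $3/2+\nu+2/k\le\lambda$. The machine finds $m_k$ in the limit and writes $f[m_k]$ into its conjecture, and then (4) applies.

For the proof of Theorem 2, fix an even integer $K\ge4$ so large that

$$\kappa:=(3/2+\nu)K-7>\lambda(K+1),$$

and put

$$h=3K+3,\qquad q=2K^3+1,\qquad e=2q+2 .$$

The diagonalization uses $e$ programs. Lemma 2 reduces the task of defeating a machine to that of defeating one conjecture. Lemma 3 supplies the finite combinatorial strategy for doing so.

**Definition 4** A *start* consists of binary strings $\sigma,\alpha_1,\dots,\alpha_e$ of equal length such that $\mathrm{err}(\alpha_i,\sigma,n)\le g(n)$ for all $i$ and all $n\le|\sigma|$.

A *builder* is an algorithm which, given a start and a program $j$, enumerates $\{0,1\}$-valued partial functions $\eta_1\supseteq\alpha_1,\dots,\eta_e\supseteq\alpha_e$.

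A function $f\in\mathcal R_{0,1}$ extending $\sigma$ is *admissible* if $\mathrm{wrong}(\eta_i,f,n)\le g(n)$ for all $i$ and $n$, and some $\eta_i$ is a $(g,\nu)$-variant of $f$.

**Lemma 2** *Suppose there is a builder such that, for every start and every $j$, $\varphi_j$ fails to be $\lambda$-accurate for some admissible function. Then the conclusion of Theorem 2 holds for $g$ and every $\mathbf M$.*

**Proof of Lemma 2:** The recursion theorem gives programs $p_1,\dots,p_e$ that behave as follows, with $x=\max_i p_i$. Initially $\sigma_0=1^x0$, and each $\varphi_{p_i}$ is defined to agree with $\sigma_0$. On entry to Stage $s$, the string $\sigma_s$ and the parts of the $\varphi_{p_i}$ defined so far form a start.

*Stage $s$*

> Let $j=\mathbf M(x,\sigma_s)$, and run the builder on the current start and $j$. For $t=|\sigma_s|+1,|\sigma_s|+2,\dots$ perform Steps 1–3.
>
> Step 1: For each $i$, copy into $\varphi_{p_i}$ the values $\eta_i(y)$ with $y<t$ that are enumerated within $t$ steps.
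>
> Step 2: Look for a binary string $\tau\supset\sigma_s$ of length $t$ such that $\mathbf M(x,\tau)\ne j$ and, for all $i$ and all $n\le t$, the current part of $\varphi_{p_i}$ conflicts with $\tau$ on at most $g(n)$ points below $n$.
>
> Step 3: If there is such a $\tau$, set $\varphi_{p_i}(y)=\tau(y)$ for each $i$ and each $y<t$ at which $\varphi_{p_i}$ is still undefined. Set $\sigma_{s+1}=\tau$ and go to Stage $s+1$.

End of *Stage $s$*

*Case 1:* Every stage ends. Then $f=\bigcup_s\sigma_s$ is recursive, and $\varphi_{p_1}$ is a total $(g,\nu)$-variant of $f$. But $\mathbf M(x,f)$ diverges.

*Case 2:* Stage $s$ does not end. Then $\varphi_{p_i}=\eta_i$ for all $i$. Take an admissible $f$ for which $\varphi_j$ is not $\lambda$-accurate. Admissibility gives $x\ge\mathrm{minprog}^{g,\nu}(f)$. It also shows that each $f[t]$ with $t>|\sigma_s|$ meets the condition on conflicts in Step 2. Hence $\mathbf M(x,f)$ converges to $j$. $\square$

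The next definition describes a finite stretch of arguments on which a conjecture begins by following one function and ends by following another.

**Definition 5** A *board* consists of the following data.

1. Disjoint finite sets $B_0,\dots,B_{\ell-1}$, called *blocks*, each with at least $3K^2+3K$ points.
2. Disjoint sets $Z_b,D_b\subseteq B_b$ with $\|Z_b\|=\lfloor\nu K\rfloor$ and $\|D_b\|=K$. Their unions over $b$ are $Z$ and $D$.
3. Two $\{0,1\}$-valued functions $T_0,T_1$ on the union of the blocks, which are $0$ outside $D$ and differ at every point of $D$.
4. Integers $u_i=K^{2i}u_0$ for $0\le i\le p$, where $p\ge1$, $u_0\ge K$ and $u_p\le\ell$.
5. A partial function $\theta_0$ on the blocks. It agrees with $T_0$ on all of $D_b$ for at least half of the $b<u_0$. It agrees with $T_1$ on all of $D_b$ for at least half of the $b<u_p$.

Two functions on the board are *close* if, for every $u\le\ell$, they differ on at most $Ku$ points outside $Z$ in the first $u$ blocks.

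A partial function $\theta$ *answers* $F$ if, for every $u\in[u_0,\ell]$, it has at most $\kappa u$ anomalies relative to $F$ in the first $u$ blocks.

A game is played on the board, beginning with $F_0=T_0$. In move $k\ge1$, the defender chooses a partial function $\theta_k\supseteq\theta_{k-1}$ that answers $F_{k-1}$. The attacker then chooses a $\{0,1\}$-valued function $F_k$ on the board.

**Lemma 3** *The attacker has a strategy for moves $1,\dots,2q$, computable from the board, such that*

*(a) the functions $T_1,F_0,F_1,\dots$ are pairwise close, and*

*(b) the defender cannot make move $2q+1$.*

The number of moves does not depend on the board. This matters because the diagonalization will need one program for each move.

**Proof of Lemma 3:** The proof has five parts.

*Part 1: The form of the attacker's moves.* After $\theta_1$ is played, fix for each $b$ a set $C_b\subseteq B_b-(Z_b\cup D_b)$ of size $K$. If possible choose it so that $\theta_1$ is $0$ on all of $C_b$. Otherwise call block $b$ *poor*.

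A poor block contains at least $3K^2$ anomalies of $\theta_1$ relative to $T_0$. Since $\theta_1$ answers $T_0$ and $\kappa\le3K$,

$$\text{at most }t/K\text{ of the first }t\text{ blocks are poor, for }u_0\le t\le\ell.\tag{5}$$

For the defender's current function $\theta$, put

$$\begin{aligned}
\mathrm{lo}_b&=\|\{y\in D_b\mid\theta(y)=T_0(y)\}\|-K/2,\\
\mathrm{hi}_b&=K/2-\|\{y\in D_b\mid\theta(y)=T_1(y)\}\|.
\end{aligned}$$

The interval $[\mathrm{lo}_b,\mathrm{hi}_b]$ is nonempty and is contained in $[-K/2,K/2]$. For each integer $w$ in it, there is a binary function on $D_b$ that agrees with $\theta$ nowhere and agrees with $T_1$ on exactly $K/2+w$ points.

Let $m_b$ be the element of this interval nearest to $0$. As $\theta$ is extended, the interval can only shrink, so $|m_b|$ can only increase. Put

$$\mathrm{Lo}(u)=\sum_{b<u}\mathrm{lo}_b,\qquad\mathrm{Hi}(u)=\sum_{b<u}\mathrm{hi}_b.$$

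By item 5 of Definition 5, throughout the game

$$\mathrm{Lo}(u_0)\ge0,\qquad\mathrm{Hi}(u_p)\le0.\tag{6}$$

A *run* is an interval $[s,t)$ of block indices, with $u_0\le t\le\ell$ and $Ks\le t$, together with integers $w_b\in[\mathrm{lo}_b,\mathrm{hi}_b]$ for $s\le b<t$. Writing $W(u)=\sum_{s\le b<u}w_b$, we require that $|W(t)|\le t$ and that

$$\sum_{s\le b<u}\bigl(2|m_b|-|w_b|\bigr)\ge|W(u)|\qquad(s\le u\le t).\tag{7}$$

Given a run, let $\rho=\frac12\bigl(\sum_{s\le b<t}|w_b|+|W(t)|\bigr)$. This is an integer, and (7) shows that $\rho\le\sum_{s\le b<t}|m_b|$. Distribute $\rho$ greedily from the left, setting

$$r_b=\min\Bigl(|m_b|,\ \rho-\sum_{s\le a<b}r_a\Bigr),\qquad v_b=2r_b-|w_b|.$$

Then $0\le r_b\le|m_b|\le|w_b|$, and so $|v_b|\le|w_b|\le K/2$. Moreover,

$$\sum_{s\le b<u}v_b\ge|W(u)|\quad(s\le u\le t),\qquad\sum_{s\le b<t}v_b=|W(t)|.\tag{8}$$

The equality holds because the $r_b$ sum to $\rho$. If $r_b=|m_b|$ for all $b\in[s,u)$, the inequality is (7). Otherwise all of $\rho$ has been distributed before $u$, and the sum equals $|W(t)|+\sum_{u\le b<t}|w_b|$, which is at least $|W(u)|$.

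In each move the attacker will choose a family of disjoint runs, possibly empty, and put $w_b=r_b=v_b=0$ outside them. The function $F$ that is played is determined on $B_b$ as follows.

- On $D_b$, $F$ agrees with $T_1$ on exactly $K/2+w_b$ points. If $b$ lies in a run, $F$ agrees with $\theta$ nowhere on $D_b$.
- On $Z_b$, $F$ agrees with $\theta$ nowhere.
- $F$ is $1$ on the first $K/2-v_b$ points of $C_b$, and is $0$ on all remaining points.

*Part 2: Answering a run is expensive.* Suppose that $F_k$ has a run $[s,t)$. Relative to $F_k$, the function $\theta_k$ has an anomaly at every point of $D_b\cup Z_b$ with $s\le b<t$. In those of these blocks that are not poor, it also gives a wrong value at each point of $C_b$ where $F_k$ is $1$. By (5), (8) and $Ks\le t$, the number of these anomalies is at least

$$(t-s)\bigl(K+\lfloor\nu K\rfloor+K/2\bigr)-|W(t)|-t\ \ge\ (3/2+\nu)Kt-\tfrac{11}{2}t\ \ge\ (\kappa+1)t.$$

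An answer $\theta_{k+1}$ must remove at least $t$ of them. It cannot change a defined value. It must therefore become defined on at least $t$ new points of $D\cup Z$ in the first $t$ blocks.

The first $u_{i+1}$ blocks contain at most $2Ku_{i+1}=2K^3u_i$ points of $D\cup Z$. Since $q=2K^3+1$, for each $i<p$,

$$\text{fewer than }q\text{ answered moves have a run with }t\in[u_i,u_{i+1}].\tag{9}$$

*Part 3: Moves $1,\dots,q$.* Call $i<p$ *open* if

$$\mathrm{Lo}(u_{i+1})<-u_{i+1}\quad\text{and}\quad\mathrm{Hi}(u_{i+1})>u_{i+1}.$$

For each open $i$ the attacker uses one run that starts at $s=u_i$ and lies inside $[u_i,u_{i+1})$. To construct it, let $s'=Ku_i$ and put $w_b=m_b$ for $s\le b<s'$.

Suppose that $W(s')\le0$. Provisionally put $w_b=\mathrm{hi}_b$ for $s'\le b<u_{i+1}$. Then

$$W(u_{i+1})\ge\mathrm{Hi}(u_{i+1})-Ks'=\mathrm{Hi}(u_{i+1})-u_{i+1}>0.$$

End the run at the least $t\in[s',u_{i+1}]$ with $W(t)\ge-K/2$. Each step of $W$ has size at most $K/2$. Hence $W(u)\le0$ for $s'\le u\le t$, and $|W(t)|\le K/2\le t$.

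For $u\le s'$, (7) is the triangle inequality. Every block of the run has $w_b\ge m_b$, which implies $2|m_b|-|w_b|\ge-w_b$. Summing this proves (7) for $s'\le u\le t$. Since also $Ks=s'\le t$, we have a run.

If $W(s')>0$, the construction is the same with signs reversed and with $\mathrm{lo}_b$ in place of $\mathrm{hi}_b$.

*Part 4: Moves $q+1,\dots,2q$.* Suppose that the defender has played $\theta_{q+1}$. An index that is open now was open in each of the first $q$ moves, and all those moves have been answered. By (9), no index is open.

Let $i<p$ be largest with $\mathrm{Lo}(u_i)\ge-u_i$. It exists by (6). We have

$$\mathrm{Lo}(u_i)\ge-u_i,\qquad\mathrm{Hi}(u_{i+1})\le u_{i+1}.\tag{10}$$

The second inequality follows from (6) if $i+1=p$. Otherwise it holds because $i$ is maximal and is not open. Fix this $i$. The inequalities (10) persist for the rest of the game.

In each remaining move the attacker uses a single run, with $s=0$ and $w_b=m_b$. Thus (7) is the triangle inequality, and $\mathrm{Lo}\le W\le\mathrm{Hi}$. The run ends at the least $t\in[u_i,u_{i+1}]$ with $W(t)\le t$, which exists by (10).

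If $t=u_i$, then (10) gives $W(t)\ge-t$. If $t>u_i$, then $W(t)>t-1-K/2\ge-t$. So $|W(t)|\le t$, as required.

By (9), these $q$ moves cannot all be answered. This proves (b).

*Part 5: Closeness.* The functions $T_0$ and $T_1$ are close. On $B_b-Z_b$, a move $F$ differs from $T_0$ on $K+w_b-v_b$ points, and from $T_1$ on $K-w_b-v_b$ points. Applying (8) to each run shows that $F$ is close to both.

Now let $F$ be a move and $F'$ a later move, and mark the parameters of $F'$ with primes. They differ on at most $K-|w_b+w'_b|$ points of $D_b$, and on exactly $|v_b-v'_b|$ points of $C_b$. It suffices to prove that all initial sums of

$$\Delta_b=|w_b+w'_b|-|v_b-v'_b|$$

are nonnegative. Outside the runs of $F'$ we have $\Delta_b=|w_b|-|v_b|\ge0$. So fix a run $[s,t)$ of $F'$. We show that $\sum_{s\le b<u}\Delta_b\ge0$ for $s\le u\le t$.

Let $b\in[s,t)$. If $w_bw'_b\ge0$, then

$$\Delta_b=2\min\bigl(|w_b|-r_b+r'_b,\ |w'_b|-r'_b+r_b\bigr)\ge2\min(r_b,r'_b).$$

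If $w_bw'_b<0$, then $[\mathrm{lo}_b,\mathrm{hi}_b]$ contains numbers of both signs. So $m_b=r_b=0$ and $v_b=-|w_b|$, and

$$\Delta_b=\bigl||w_b|-|w'_b|\bigr|-\bigl||w_b|+v'_b\bigr|\ge-2|w_b|=2v_b.$$

In this case $\Delta_b=0$ if $r'_b=0$. As $v_b\le r_b$ always holds, the two cases give:

- $\Delta_b\ge\min(0,2v_b)$ for every $b\in[s,t)$;
- $\Delta_b\ge2v_b$ if $r'_b\ge r_b$;
- $\Delta_b\ge0$ if $r'_b=0$.

Let $c$ be the first index of the run with $r'_c<|m'_c|$, or let $c=t$ if there is none. Before $c$ we have $r'_b=|m'_b|\ge|m_b|\ge r_b$. After $c$ we have $r'_b=0$. Consequently

$$\sum_{s\le b<u}\Delta_b\ \ge\ 2\sum_{s\le b<u'}v_b,$$

where $u'=u$ if $u\le c$, and $u'$ is one of $c$ and $c+1$ otherwise.

No run of $F$ contains both $s-1$ and $s$. Indeed, either $s=0$, or both moves come from Part 3 and $s$ is one of the $u_i$. Hence $[s,u')$ meets each run of $F$ in an initial segment of that run. By (8), the last sum is nonnegative. This proves (a). $\square$

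**Proof of Theorem 2:** Fix $n^*$ such that $g(n+h)\le g(n)+1$ for all $n\ge n^*$. We describe a builder as required by Lemma 2. Let a start $\sigma,\alpha_1,\dots,\alpha_e$ and a program $j$ be given.

Put $G=g(\max(|\sigma|,n^*))$, and let $n_b$ be the least $n$ with

$$g(n)=G+(b+1)K.$$

These numbers exist and exceed $\max(|\sigma|,n^*)$. Since $g(n_b-1+hK)\le g(n_b)-1+K$, we have $n_{b+1}-n_b\ge hK=3K^2+3K$. Let $B_b=[n_b,n_{b+1})$. Let $Z_b$ consist of the first $\lfloor\nu K\rfloor$ points of $B_b$, and let $Z=\bigcup_bZ_b$.

The builder defines $e$ partial functions $T_1,f_0,f_1,\dots,f_{2q}$. We also write $T_0$ for $f_0$. On $[0,n_0)$ each of them is $\sigma$ followed by zeros, and after that each is defined block by block. The functions $\eta_1,\dots,\eta_e$ are obtained from them by replacing $\sigma$ with the respective $\alpha_i$ and omitting all values on $Z$.

The functions $T_0$ and $T_1$ are defined in rounds. A block is *ready for* a finite function $\theta$ if it has $K$ points outside $Z$ on which $\theta$ is $0$. Each round begins at the first unused block $B_a$, and within the round the blocks are renumbered from $0$.

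*Round*

> Step 1: Define $T_0$ to be $0$ on one block after another. Meanwhile search for $u_0\ge\max(K,g(n_a))$ and a finite $\theta\subseteq\varphi_j$ such that at least half of the blocks $b<u_0$ are ready for $\theta$.
>
> When they are found, stop after a number $\ell'\ge u_0$ of blocks. For each $b<\ell'$ choose $D_b\subseteq B_b-Z_b$ of size $K$, consisting of zeros of $\theta$ if the block is ready. On $B_b$ let $T_1$ be the characteristic function of $D_b$.
>
> Step 2: Define $T_1$ to be $0$ on blocks $\ell',\ell'+1,\dots$. Meanwhile search for $p\ge1$ and a finite $\theta'$ with $\theta\subseteq\theta'\subseteq\varphi_j$, such that at least half of the blocks $b<u_p=K^{2p}u_0$ both satisfy $b\ge\ell'$ and are ready for $\theta'$.
>
> When they are found, stop with a total of $\ell\ge u_p$ blocks. For $\ell'\le b<\ell$ choose $D_b$ as in Step 1, using $\theta'$. On $B_b$ let $T_0$ be the characteristic function of $D_b$.

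End of *Round*

Each completed round is a board, with $\theta_0$ the restriction of $\theta'$ to its blocks. One play of the game is conducted on each board. We say that every completed round has *reached move $0$*.

Concurrently, for $k=1,\dots,2q$, the builder defines $f_k$ by repeating the following procedure.

> Search for a round on which $f_k$ is not yet defined and which has reached move $k-1$, together with a finite $\theta_k\subseteq\varphi_j$ that is a legal move $k$ for the defender there.
>
> When they are found, let $f_k$ equal $f_{k-1}$ on all earlier rounds where $f_k$ is not yet defined. On the round found, let $f_k$ be the reply $F_k$ given by Lemma 3. That round has now *reached move $k$*.

When a round reaches move $k-1$, the function $f_{k-1}$ is defined on it and on all earlier rounds. So the procedure is well defined.

*Claim.* Each of $T_1,f_0,\dots,f_{2q}$ that is total is admissible.

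Let $f$ be such a function. It is recursive and extends $\sigma$. On a completed round, each of the $e$ functions that is defined there equals one of $T_1,F_0,F_1,\dots$, and these are pairwise close. On an unfinished round only $T_0$ and $T_1$ have values, and they conflict on at most $K$ points per block.

Return to the global numbering of blocks, and let $n_b<n\le n_{b+1}$. Summing over the rounds gives, for every $i$,

$$\mathrm{wrong}(\eta_i,f,n)\le g(|\sigma|)+(b+1)K\le g(n).$$

The $\eta_i$ derived from $f$ itself has at most $g(|\sigma|)$ wrong values, and at most $(b+1)\lfloor\nu K\rfloor$ undefined values below $n$. So it satisfies both inequalities of Definition 2(i) at $n$. For $n\le n_0$, all the required inequalities follow from the definition of a start. The Claim is proved.

Assume, for a contradiction, that $\varphi_j$ is $\lambda$-accurate for every admissible $f$. By the choice of $K$, each such $f$ satisfies

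$$\mathrm{err}(\varphi_j,f,n)\le\frac{\kappa}{K+1}\,g(n)\quad\text{for all but finitely many }n.\tag{11}$$

*Case 1:* Some round does not end. Then one of $T_0,T_1$ is total and eventually $0$. Call it $f$. By the Claim and (11), $\varphi_j$ has at most $3Kb+O(1)$ anomalies relative to $f$ in the first $b$ blocks.

A block on which $f$ is $0$, and which is ready for no finite part of $\varphi_j$, contains at least $3K^2$ of these anomalies. So all but $b/K+O(1)$ of the first $b$ blocks eventually become ready. Since $K\ge4$, the search in the unfinished step succeeds for all sufficiently large $u_0$ or $p$, respectively. This is a contradiction.

*Case 2:* Every round ends. Suppose that $f_k$ is total. In a round that begins at $B_a$, for $u\ge u_0$ we have

$$g(n_{a+u})=g(n_a)+Ku\le(K+1)u.$$

By the Claim and (11), in all but finitely many rounds the restriction of $\varphi_j$ to the round answers the restriction of $f_k$.

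Now $f_0$ is total and every round reaches move $0$. Suppose that $k<2q$, that $f_k$ is total, and that infinitely many rounds reach move $k$. By the preceding paragraph, every search in the procedure for $f_{k+1}$ succeeds. So $f_{k+1}$ is total and infinitely many rounds reach move $k+1$.

By induction, $f_{2q}$ is total and infinitely many rounds reach move $2q$. In one of these rounds the restriction of $\varphi_j$ answers $F_{2q}$. It extends $\theta_{2q}$, so it is a legal move $2q+1$. This contradicts Lemma 3(b).

The builder therefore satisfies the hypothesis of Lemma 2, and the theorem follows. $\square$

## 4 Approximate Identification with Vacillation

### 4.1 Definitions

The criteria of this section use no additional information.

**Definition 6**

(i) $\mathcal S\in\mathbf{Fex}_{g,\nu}$ if some machine, on each $f\in\mathcal S$, outputs only finitely many distinct programs, and from some point on outputs only programs for $(g,\nu)$-variants of $f$.

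(ii) $\mathcal S\in\mathbf{ApEx}^{\lambda}_g$ if some machine, on each $f\in\mathcal S$, converges to a program that is $\lambda$-accurate for $f$.

### 4.2 Results

For finitely many anomalies, $\mathbf{Fex}^a=\mathbf{Ex}^a$ [BP73, CS83]. For slow tolerances, convergence has a price.

**Theorem 3** *For every slow tolerance $g$, $\mathbf{Fex}_{g,\nu}\subseteq\mathbf{ApEx}^{\lambda}_g$ if and only if $\lambda\ge3/2+\nu$.*

**Proof of Theorem 3:** Let $\lambda\ge3/2+\nu$. On a function $f$ that it identifies, the largest conjecture made so far by a $\mathbf{Fex}_{g,\nu}$ machine converges to some $x\ge\mathrm{minprog}^{g,\nu}(f)$. Supply this number to the machine of Theorem 1.

Now let $\lambda<3/2+\nu$, and put

$$\mathcal S=\{f\in\mathcal R_{0,1}\mid(\exists x\ge\mathrm{minprog}^{g,\nu}(f))[f\text{ extends }1^x0]\}.$$

Theorem 2, applied to machines that ignore $x$, shows that $\mathcal S\notin\mathbf{ApEx}^{\lambda}_g$.

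To see that $\mathcal S\in\mathbf{Fex}_{g,\nu}$, we use the method of [JS93, Proposition 16]. The machine reads $x$ from the data. On $f[s]$, it gives each $i\le x$ a score: the largest $L\le s$ such that $\varphi_{i,s}$ satisfies both inequalities of Definition 2(i) for all $n\le L$. It outputs a program with the highest score. The score of $i$ tends to infinity if $\varphi_i$ is a $(g,\nu)$-variant of $f$, and is bounded otherwise. So eventually only programs for such variants are output. $\square$

## 5 Conclusion

The table gives the number of anomalies below $n$ with which all of $\mathcal R$ can be identified.

| The size bound refers to | Anomalies of the final program |
|---|---|
| a program with at most $c$ anomalies | $c$ [JS93] |
| a total program with at most $g(n)$ anomalies below each $n$ | $(3/2+o(1))\,g(n)$ |
| any program with at most $g(n)$ anomalies below each $n$ | $(5/2+o(1))\,g(n)$ |

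The last two entries are attainable for every tolerance. Their constants are optimal for every slow tolerance, in every acceptable programming system.

The lower bound needs some restriction on $g$, since for $g(n)=n$ every program is $1$-accurate. We have not determined the optimal factor for $g(n)=\lfloor\delta n\rfloor$ with a fixed $\delta\in(0,1)$; Corollary 2 gives only its limit as $\delta\to0$. We also leave open whether a finite team of machines can attain a smaller factor.
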